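\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{{\mathbb E}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbI}{{\mathbb I}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\ve}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title[Berry--Esseen theorems for unbounded random walks]
{Berry--Esseen and Lindeberg theorems for unbounded inhomogeneous random walks on $GL(d,\bbR)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

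\begin{abstract}
Let $g_j$ be independent, not necessarily identically distributed, invertible matrices with uniform average logarithmic projective contraction. Suppose that $\ell_j=\ln\max(\|g_j\|,\|g_j^{-1}\|)$ is bounded in $L^1$. For the logarithm of the norm of $g_n\cdots g_1$, or of its action on a vector, we prove a non-uniform Berry--Esseen inequality. If the variance $\sigma_n^2$ is finite, the rate is $\sigma_n^{-1}$ plus a truncated Lyapunov ratio of the large values of the $\ell_j$, provided this rate is at most one. We assume neither irreducibility nor any growth rate of the variance.

For $\ell_j$ bounded in $L^\infty$ this gives the rate $\sigma_n^{-1}$ obtained by Hafouta. It gives the rate $n^{-1/2}$ when the $\ell_j$ are bounded in $L^3$ and the variance grows at least linearly. It also gives the central limit theorem when $\sigma_n\to\infty$ and the $\ell_j$ satisfy Lindeberg's condition. Examples show that neither the Lyapunov term nor the $L^1$ bound can be dropped.
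\end{abstract}
\maketitle

\section{Introduction}
For a sum of independent centered real variables $X_j$ with variance $\sigma_n^2$, Lindeberg's condition implies the central limit theorem (CLT). The Berry--Esseen theorem bounds the error by a multiple of the Lyapunov ratio $\sigma_n^{-3}\sum_{j\le n}\E|X_j|^3$. Later refinements contain both statements: they truncate the moments at the level $\sigma_n$, and they make the error at the point $t$ decay polynomially in $t$ (see \cite[Chapter 5]{Pe}). None of these results needs bounded summands or a growth rate for $\sigma_n$.

We prove a theorem of this form for $S_n=\ln\|g_n\cdots g_1x_0\|$, where the $g_j$ are independent invertible matrices. Below, moments always refer to $\ell_j=\ln\max(\|g_j\|,\|g_j^{-1}\|)$.

For iid strongly irreducible and proximal matrices the theory is well developed. Le Page \cite{LP} obtained the rate $n^{-1/2}$ under an exponential moment, and Benoist and Quint \cite{BQ} proved the CLT under a second moment. The rate $n^{-1/2}$ was reached under a fourth moment in \cite{CDMP}, and recently under a third moment by Cai, Shao, Xiao and Zhang \cite{CSXZ}, who also treat moments between two and three. Jirak \cite{Ji} proved non-uniform bounds under polynomial moments. Barrientos and Malicet \cite{BM} dispense with irreducibility when there is an exponential moment and the top Lyapunov exponent is simple.

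Without identical distribution, Gorodetski, Kleptsyn and Monakov \cite{GKM} proved the CLT in $SL(2,\bbR)$, under uniform moment and nondegeneracy conditions which force linear growth of the variance. The work closest to ours is that of Hafouta \cite{H1}. He obtained non-uniform Berry--Esseen bounds with rate $\sigma_n^{-1}$ in all dimensions and for arbitrary growth of the variance. His hypotheses are average logarithmic contraction and
\begin{equation}\label{bdd}
\sup_j\|\ell_j\|_{L^\infty}<\infty .
\end{equation}
A second proof, also under \eqref{bdd}, is in \cite{H2}.

In this paper we keep the contraction hypothesis and replace $L^\infty$ by $L^1$ in \eqref{bdd}. Higher moments need not be bounded uniformly in $j$. As in the scalar theory, they appear only in the error term. For example, Theorem \ref{main} gives, for every $K\ge1$,
\begin{equation}\label{intro}
\sup_t\,(1+|t|)^3\left|\bbP\Big(\frac{S_n-\E S_n}{\sigma_n}\le t\Big)-\Phi(t)\right|
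\le C\Big(\frac K{\sigma_n}+\frac1{\sigma_n^3}\sum_{j=1}^n\E[\ell_j^3;\ell_j>K]\Big)
\end{equation}
whenever $\sigma_n^2=\Var(S_n)$ is finite and the expression in parentheses is at most one. The constant does not depend on $K$ or $n$. Under \eqref{bdd} the sum vanishes for a fixed $K$, and the general form of \eqref{intro} gives the Berry--Esseen theorem of \cite{H1} with all polynomial weights. The same theorem yields a CLT under Lindeberg's condition. As far as we know, neither a Lyapunov-type bound nor a Lindeberg theorem was available for such products with unrestricted growth of the variance.

The results are stated in Section \ref{Sec2} and proved in Section \ref{Sec3}. Section \ref{Sec4} contains applications and examples concerning sharpness.

The proofs in \cite{H1,H2} use analytic perturbations of transfer operators, which are not available without exponential moments. We argue by coupling. Two trajectories driven by the same matrices merge after a random time, whose moments we bound by explicit sums of moments of the $\ell_j$. These bounds are not uniform in the starting time. However, their sum over suitably spaced starting times is controlled by the Lyapunov ratio, and this suffices for smooth test functions. To treat distribution functions, we cut the product at a time after which the errors of Lindeberg's method stay proportional to the accumulated variance. We make the two pieces independent and use induction on the length.

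Several ideas come from earlier work. The martingale treatment of the projective distance is from \cite{CDJ,H1}, and blocks with fluctuations of order one are used in \cite{DH}. Lindeberg's method for weakly dependent variables is developed in \cite{Ri}. Its combination with smoothing and induction goes back to Bergstr\"om; see \cite{Bo}.

\section{Preliminaries and main results}\label{Sec2}
\subsection{The setup and standing assumptions}
Let $g_1,g_2,\dots$ be independent random elements of $GL(d,\bbR)$, $d\geq2$, and put
$$
\ell_j=\ln N(g_j),\qquad N(g)=\max(\|g\|,\|g^{-1}\|).
$$
For unit vectors $v,w$ with directions $\bar v,\bar w$ let $d(\bar v,\bar w)=\|v\wedge w\|$. We write $\E[X;A]$ for $\E[X\bbI_A]$.

\begin{assumption}[Bounded first moments]\label{A1}
There is $M$ such that $\E\ell_j\le M$ for all $j$.
\end{assumption}

The second assumption is \cite[Assumption 2.1]{H1}.

\begin{assumption}[Average logarithmic contraction]\label{A2}
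There are $n_0\ge1$ and $\delta>0$ such that for all $j\ge0$ and $\bar v\ne\bar w$,
\begin{equation}\label{contr}
\E\left[\ln\frac{d(g_{j+n_0}\cdots g_{j+1}\bar v,\ g_{j+n_0}\cdots g_{j+1}\bar w)}{d(\bar v,\bar w)}\right]\le-\delta .
\end{equation}
\end{assumption}

A matrix $g$ changes projective distances by a factor between $N(g)^{-4}$ and $N(g)^4$. Hence the logarithm in \eqref{contr} is at most $4(\ell_{j+1}+\dots+\ell_{j+n_0})$ in absolute value.

Let $\cX$ be the set of real $d\times d$ matrices of operator norm one. Fix $x_0\in\cX$ and set
$$
S_n=\ln\|g_n\cdots g_1x_0\|,\qquad \sigma_n^2=\Var(S_n),\qquad F_n(t)=\bbP(S_n-\E S_n\le t\sigma_n).
$$
If $x_0$ is the orthogonal projection on a unit vector $v$, then $S_n=\ln\|g_n\cdots g_1v\|$, as in \cite{H1}. If $x_0$ is the identity, then $S_n=\ln\|g_n\cdots g_1\|$. We denote the standard normal distribution function by $\Phi$, and we consider only those $n$ for which $0<\sigma_n<\infty$.

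\subsection{Berry--Esseen theorems}
For $s\ge2$ and $K\ge1$ define
$$
\ve_{n,s}(K)=\frac K{\sigma_n}+\frac1{\sigma_n^3}\sum_{j=1}^n\E[\ell_j^3;K<\ell_j\le\sigma_n]
+\frac1{\sigma_n^s}\sum_{j=1}^n\E[\ell_j^s;\ell_j>\sigma_n].
$$

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold and let $s\ge2$. There is a constant $C=C(s,d,M,n_0,\delta)$ such that for all $n$ and all $K\ge1$ with $\ve_{n,s}(K)\le1$,
$$
\sup_{t\in\bbR}\,(1+|t|)^s|F_n(t)-\Phi(t)|\le C\ve_{n,s}(K).
$$
\end{theorem}

For $s=2$ the restriction $\ve_{n,s}(K)\le1$ can be omitted, by Chebyshev's inequality. Under the hypotheses of the theorem, integration in $t$ gives $\|F_n-\Phi\|_{L^q(dt)}\le C_q\ve_{n,s}(K)$ for $q>1/s$. It also gives
$$
\Big|\E f\Big(\frac{S_n-\E S_n}{\sigma_n}\Big)-\int f\,d\Phi\Big|\le C\ve_{n,s}(K)\int\frac{|f'(t)|}{(1+|t|)^s}\,dt
$$
for every absolutely continuous $f$ for which the last integral is finite.

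\begin{corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold.

(i) If $\ell_j\le K_n$ a.s.\ for all $j\le n$, where $1\le K_n\le\sigma_n$, then for every $s\geq0$
$$
\sup_t\,(1+|t|)^s|F_n(t)-\Phi(t)|\le C_sK_n/\sigma_n .
$$

(ii) For $2<p\le3$ and $K\ge1$,
$$
\sup_t|F_n(t)-\Phi(t)|\le C\Big(\frac K{\sigma_n}+\frac1{\sigma_n^p}\sum_{j=1}^n\E[\ell_j^p;\ell_j>K]\Big).
$$

(iii) If $\sup_j\E\ell_j^p<\infty$ for some $p>2$ and $\liminf\sigma_n^2/n>0$, then
$$
\sup_t\,(1+|t|)^p|F_n(t)-\Phi(t)|=O\big(n^{-\min(p-2,1)/2}\big).
$$
\end{corollary}
\begin{proof}
In Theorem \ref{main} take $K=K_n$ for (i), $s=2$ for (ii), and $s=p$, $K=1$ for (iii). In (ii) one may assume $K\le\sigma_n$, since otherwise the bound is trivial.
\end{proof}

With $K_n$ constant, part (i) and its integrated forms give the three parts of \cite[Theorem 2.5]{H1} as soon as $\sigma_n\ge K_n$.

\subsection{The Lindeberg theorem}
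\begin{corollary}\label{lind}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose that $\sigma_n$ is finite, $\sigma_n\to\infty$, and for every $\eta>0$
$$
\sigma_n^{-2}\sum_{j=1}^n\E[\ell_j^2;\ell_j>\eta\sigma_n]\longrightarrow0 .
$$
Then $F_n\to\Phi$ uniformly.
\end{corollary}
\begin{proof}
For $0<\eta<1$ we have $\limsup_n\ve_{n,2}(\eta\sigma_n)\le\eta$.
\end{proof}

\section{Proof of the main result}\label{Sec3}
We may assume $\delta\le1\le M$. The constants $C,c>0$ depend only on $s,d,M,n_0,\delta$, and on the order of the moment under consideration. They never depend on $n$, on $K$, or on the parameter $R$ introduced below.

We use two classical inequalities. For martingale differences $\zeta_j$ and $r\ge2$ (Burkholder \cite{Bu}),
\begin{equation}\label{Burk}
\E\max_l\Big|\sum_{j\le l}\zeta_j\Big|^r\le C_r\,\E\Big(\sum_j\E[\zeta_j^2|\cF_{j-1}]\Big)^{r/2}+C_r\sum_j\E|\zeta_j|^r .
\end{equation}
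For independent $\zeta_j\ge0$ and $r\ge1$ (Rosenthal \cite{Ro}),
\begin{equation}\label{Ros}
\E\Big(\sum_j\zeta_j\Big)^r\le C_r\sum_j\E\zeta_j^r+C_r\Big(\sum_j\E\zeta_j\Big)^r .
\end{equation}
We also use the elementary bound
\begin{equation}\label{elem}
\sum_{j\ge1}\min(1,u/j)^2\le2u,\qquad u\ge0 .
\end{equation}

\subsection{A maximal inequality}
The next lemma is an inhomogeneous version of the Kiefer--Wolfowitz moment bound \cite{KW} for the maximum of a walk with negative drift.

\begin{lemma}\label{max}
Let $(Z_j,A_j)$ be a finite sequence adapted to $(\cF_j)$, such that $|Z_j|\le A_j$, $A_j$ is independent of $\cF_{j-1}$, and $\E A_j\le M'$. Let $0<\theta\le1$ and
$$
D_l=\sum_{j\le l}\big(Z_j-\E[Z_j|\cF_{j-1}]\big),\qquad W=\max_{l\ge0}(D_l-\theta l).
$$
Then for $p\ge2$ and $u>0$, with constants depending only on $M',\theta,p$,
$$
\E W^p\le C\sum_j\E\big[A_j^p\min(1,A_j/j)^2\big],\qquad
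\E W\le Cu+2\sum_j\E[A_j;A_j>u].
$$
\end{lemma}
\begin{proof}
Let $\phi(x)=\min(x,x^{p+2})$. We first show that for $v>0$,
\begin{equation}\label{dev}
\bbP\Big(\max_{l\le v}|D_l|>\theta v/2\Big)\le C\sum_{j\le v}\E\phi(A_j/v).
\end{equation}
Put $a_j=A_j/v$, so that $\sum_{j\le v}\E a_j\le M'$. Split $D_l/v$ into the martingales coming from $Z_j\bbI_{a_j>1}$ and from $Z_j\bbI_{a_j\le1}$. The maximal modulus of the first has mean at most $2\sum_{j\le v}\E[a_j;a_j>1]$. By \eqref{Burk}, the maximal modulus of the second has moment of order $2p+2$ at most
$$
C\Big(\sum_{j\le v}\E[a_j^2;a_j\le1]\Big)^{p+1}+C\sum_{j\le v}\E[a_j^{p+2};a_j\le1].
$$
By H\"older's inequality the first term is at most $(M')^p$ times the second. Markov's inequality now gives \eqref{dev}.

If $W>y$, then $D_l>y+\theta l$ for some $l$. The event in \eqref{dev} then occurs for $v=2^ry$, where $r\ge0$ is the least integer with $l\le2^ry$. Integrating in $y$, we get
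$$
\E W^p\le C\sum_{r\ge0}2^{-rp}\sum_j\E\int_j^\infty v^{p-1}\phi(A_j/v)\,dv .
$$
The integral equals $A_j^{p+2}/(2j^2)$ if $A_j\le j$, and it is at most $2A_j^p$ otherwise. This proves the first bound.

For the second, apply the first with $p=2$ to $Z_j\bbI_{A_j\le u}$. By \eqref{elem} the result is at most $Cu^2$. The martingale coming from $Z_j\bbI_{A_j>u}$ is bounded in $L^1$ as above.
\end{proof}

\subsection{Forgetting the initial state}
Fix $n$ and $K\ge1$. Truncating the matrices may spoil \eqref{contr}. Until the end of Section \ref{SecInd} we therefore keep Assumption \ref{A1}, but replace Assumption \ref{A2} by a weaker condition:
\begin{equation}\label{H}
\begin{gathered}
\text{for $0\le j\le n-n_0$, the left side of \eqref{contr} is at most $-\delta+\alpha_j$,}\\
\text{where $\alpha_j\ge0$ are constants with $\textstyle\sum_j\alpha_j\le8n_0^2K$.}
\end{gathered}
\end{equation}
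We measure logarithms in units of $K$. For $0\le a\le b\le n$ and $x\in\cX$ put
$$
U_{a,b}(x)=K^{-1}\ln\|g_b\cdots g_{a+1}x\|,\qquad \xi_j=K^{-1}\ell_j\bbI_{\ell_j>K}.
$$
A \emph{walk on $(a,b]$} is the Markov chain $x_j=g_jx_{j-1}/\|g_jx_{j-1}\|$, $a<j\le b$, started from a possibly random $x_a\in\cX$ which is independent of $(g_j)_{j>a}$. Its increments are $X_j=K^{-1}\ln\|g_jx_{j-1}\|$, and their sum is $U_{a,b}(x_a)$. Note that
$$
|X_j|\le\max(1,\xi_j),\qquad \E|X_j|\le M/K,\qquad \E\xi_j\le M/K,\qquad \xi_j\in\{0\}\cup(1,\infty).
$$

\begin{proposition}\label{couple}
Let $X_j$ and $X_j'$ be the increments of the walks on $(a,b]$ started from $x$ and $x'$ and driven by the same matrices. There is a measurable function $\rho\ge1$ of $x,x',g_{a+1},\dots,g_b$ such that
\begin{equation}\label{rho}
\sum_{a+Ku<j\le b}|X_j-X_j'|\le\rho e^{-u/\rho},\qquad u\ge0 .
\end{equation}
Uniformly in $x,x'\in\cX$, and for $p\ge2$,
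\begin{gather}
\E\rho\le C+C\sum_{a<j\le b}\E\xi_j,\label{rho1}\\
\E\rho^p\le C+C\sum_{a<j\le b}\E\Big[\xi_j^p\min\Big(1,\frac{K\xi_j}{j-a}\Big)^2\Big].\label{rhop}
\end{gather}
\end{proposition}
\begin{proof}
To simplify the notation let $a=0$. Let $v_j$ be a unit vector in the direction of $g_j\cdots g_1e_1$. Let $\gamma_j$ be the largest projective distance from $v_j$ to a nonzero column of $x_j$ or $x_j'$.

If $\Pi$ is the orthogonal projection on $v_{j-1}$, then $\|x_{j-1}-\Pi x_{j-1}\|\le\sqrt d\,\gamma_{j-1}$ and $\|g_j\Pi x_{j-1}\|=\|g_jv_{j-1}\|\|\Pi x_{j-1}\|$. Hence $\|g_jx_{j-1}\|$ and $\|g_jv_{j-1}\|$ differ by at most $2\sqrt d\,e^{\ell_j}\gamma_{j-1}$. Both are at least $e^{-\ell_j}$, and the same holds for $x'_{j-1}$. Therefore
\begin{equation}\label{lip}
K|X_j-X_j'|\le\min\big(2\ell_j,\ 4\sqrt d\,e^{2\ell_j}\gamma_{j-1}\big).
\end{equation}

Fix a nonzero column of $x$ or $x'$ which is not parallel to $e_1$. Let $Z_i$ be the change, during the times $((i-1)n_0,in_0]$, of the logarithm of the distance from the image of this column to $v_j$. Lemma \ref{max} applies with $\theta=\delta/2$ and with $A_i$ equal to four times the sum of the $\ell_j$ over these times. Let $W$ be the sum of the resulting maxima over the at most $2d$ columns. By \eqref{H}, each column satisfies
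$$
Z_1+\dots+Z_r\le W+CK-\delta r/2 .
$$
Next, let
$$
W'=\max_j\Big(\ell_j-\frac{\delta j}{16n_0^2}\Big)_+,\qquad
W''=\max_{l\ge0}\sum_{j\le l}(\ell_j-\E\ell_j-1),
$$
and put $D=K+W+W'+W''$. We use $W'$ to control $\ell_j$ and the last incomplete group of times. This gives
$$
e^{2\ell_j}\gamma_{j-1}\le\exp\Big(CD-\frac{\delta j}{4n_0}\Big),\qquad \ell_1+\dots+\ell_j\le(M+1)j+D .
$$
By \eqref{lip} there is $C_1$ such that $K|X_j-X_j'|\le e^{-cj}$ for $j>C_1D$, while the sum of these quantities over $j\le C_1D$ is at most $CD$. So the left side of \eqref{rho} is at most
$$
C(D/K)\bbI_{u<C_1D/K}+Ce^{-cu}.
$$
Thus \eqref{rho} holds when $\rho$ is a large constant multiple of $D/K$.

Each of $W,W',W''$ has $p$-th moment at most $C\sum_j\E[\ell_j^p\min(1,\ell_j/j)^2]$. For $W$ and $W''$ this follows from Lemma \ref{max}, since $A_i$ is at most $4n_0$ times the largest $\ell_j$ in its group. For $W'$, bound the maximum of the $p$-th powers by their sum. By \eqref{elem}, the events $\{\ell_j\le K\}$ contribute at most $CK^p$, and \eqref{rhop} follows.

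Finally, $W'\le K+K\sum_j\xi_j$. Together with the second bound of Lemma \ref{max}, used with $u=8n_0K$ for $W$ and $W''$, this gives \eqref{rho1}.
\end{proof}

To \emph{restart} a walk at time $k$ means to replace $x_k$ by a fresh independent copy, keeping the later matrices. Let $P$ and $T$ be the sums of the increments up to and after time $k$. The restarted sum $T'$ has the law of $T$ and is independent of the past. Moreover $|T-T'|\le\rho$, where $\rho$ is taken on $(k,b]$. In particular,
\begin{equation}\label{restart}
\Big|\sqrt{\Var(P+T)}-\sqrt{\Var P+\Var T}\Big|\le\|\rho\|_2 .
\end{equation}

The next lemma is the usual Ottaviani and John--Nirenberg stopping argument.

\begin{lemma}\label{JN}
Let $B\ge1$, and let $c_a,\dots,c_b$ be constants with $|c_j-c_{j-1}|\le B$. Suppose that $\bbP(|U_{k,b}(x)-c_b+c_k|>B)\le1/4$ for all $a\le k\le b$ and $x\in\cX$. Then for every $x$,
$$
\max_{a\le m\le b}|U_{a,m}(x)-c_m+c_a|\le4B\nu+\sum_{a<j\le b}\xi_j\bbI_{\xi_j>B},
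$$
where $\nu\ge1$ is an integer-valued function of $x,g_{a+1},\dots,g_b$ with $\bbP(\nu>r)\le3^{-r}$ for integers $r\ge0$.
\end{lemma}
\begin{proof}
Start at any time and state, and stop when the modulus of the sum of the $X_j-c_j+c_{j-1}$ first exceeds $2B$. If this happens by time $b$, then with conditional probability at least $3/4$ the modulus at time $b$ exceeds $B$. So it happens with probability at most $1/3$.

Repeat the procedure from each stopping time, and let $\nu-1$ be the number of stops. The sum between two stops, the later one at time $j$, has modulus at most $3B+|X_j|\le4B+\xi_j\bbI_{\xi_j>B}$. An unfinished stretch contributes at most $2B$.
\end{proof}

\subsection{The truncated case: partition into blocks}
Let $R\ge1$. Until the end of Section \ref{SecInd} we assume in addition that, for some constants $c_0,\dots,c_n$,
\begin{equation}\label{trunc}
\xi_j\le R,\qquad \sum_{j\le n}\E\xi_j^3\le R^3,\qquad
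\sup_{a,b,x}\|U_{a,b}(x)-c_b+c_a\|_p\le C_pR\quad(p\ge1).
\end{equation}
Put $\om(y)=(1+|y|/R)^s$, so that $\om(y+z)\le\om(y)\om(z)$. By \eqref{trunc} and \eqref{rhop}, every moment of $\om(T)$ and of $\om(\rho)$ is bounded by a constant, where $T$ is the centered sum of any walk. We use this without further comment. The main step of the proof is the following result.

\begin{proposition}\label{core}
There is a constant $\Gamma$ with the following property. Let $S$ be the centered sum of a walk on $(a,b]\subset(0,n]$, with variance $\sigma^2>0$, and put
$$
\Lambda=\sum_{a<j\le b}\E\xi_j^3,\qquad \kappa=\frac{1+\sigma^2+\Lambda}{\sigma^3}.
$$
Then
$$
\Delta(S):=\sup_z\,\om(z)\,|\bbP(S\le z)-\Phi(z/\sigma)|\le\Gamma\kappa .
$$
\end{proposition}

Fix such a walk, and a constant $A\ge2M$ to be chosen in Lemma \ref{blocks}. Define $a=t_0<t_1<\dots<t_L=b$ by letting $t_i$ be the first $m>t_{i-1}$ such that
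\begin{equation}\label{rule}
\E\Big|\sum_{t_{i-1}<j\le m}(X_j-\E X_j)\Big|\ge A,\quad\text{or}\quad
\sum_{t_{i-1}<j\le m}\E\xi_j\ge M,\quad\text{or}\quad m=b .
\end{equation}
With $I_i=(t_{i-1},t_i]$, set
$$
Y_i=\sum_{j\in I_i}(X_j-\E X_j),\qquad \Xi_i=\sum_{j\in I_i}\xi_j,\qquad
\beta_{i,p}=\sum_{k>i}\E\Big[\Xi_k^p\min\Big(1,\frac{\Xi_k}{k-i}\Big)^2\Big],
$$
$$
\lambda_i=1+\sum_{j\in I_i}\E\xi_j^3+\beta_{i-1,2}+\beta_{i,2}+R^{-s}\beta_{i,s+2}.
$$
One step changes the first two quantities in \eqref{rule} by at most $2M/K$ and $M/K$ respectively. Hence every block but the last has length at least $K$, and
$$
\E|Y_i|\le2A,\qquad \E\Xi_i\le2M .
$$
Since $\xi_j\le\xi_j^p$, inequality \eqref{Ros} gives $\E\Xi_i^p\le C\sum_{j\in I_i}\E\xi_j^p$ for $p\ge1$. By \eqref{elem}, it follows that
\begin{equation}\label{beta}
\max_i\beta_{i,p}\le C\sum_{a<j\le b}\E\xi_j^p,\qquad \sum_i\beta_{i,p}\le C\sum_{a<j\le b}\E\xi_j^{p+1}.
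\end{equation}

Given a last index $L'\le L$, write
$$
T_i=Y_{i+1}+\dots+Y_{L'},\qquad V_i=\Var T_i,\qquad w_i=V_{i-1}-V_i .
$$
When the walk is restarted at $t_i$, we denote the new variables by $Y_k'$ and $T_i'$, and put $\eta_k=Y_k-Y_k'$ for $k>i$. For $k\ge i$, the $\sigma$-algebra $\cG_k$ is generated by $x_a$, the copy of $x_{t_i}$, and the matrices up to time $t_k$.

\begin{lemma}\label{blocks}
For a suitable constant $A$ the following hold.

(i) $\E[|Y_i|\om(Y_i)]\le C$ and $\E[|Y_i|^3\om(Y_i)]\le C\lambda_i$.

(ii) For the restart at $t_i$ there is $\rho_i\ge1$ such that for all integers $l\ge0$ and all $p\ge2$,
$$
\sum_{k>i+l}|\eta_k|\le\rho_ie^{-l/\rho_i},\qquad \sum_{i<k\le i+l}|Y_k|\le\rho_i+Cl,\qquad
\E[\rho_i^p|\cG_i]\le C(1+\beta_{i,p}).
$$
In particular, all conditional moments of $\om(\rho_i)$ are bounded.

(iii) $\beta_{k,2}\le4\beta_{i,2}+2M(k-i)^2$ for $k\ge i$.

(iv) $w_i^2\le C\lambda_i$ for every choice of $L'$.

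(v) $\sum_{i\le L}\lambda_i\le C\kappa\sigma^3$.
\end{lemma}
\begin{proof}
(i) For $t_{i-1}\le k\le t_i$, the centered sum of the walk over $(k,t_i]$ has $L^1$ norm at most $4A$. By \eqref{rho1}, changing the state at time $k$ changes this sum by at most $C$ in $L^1$. So Lemma \ref{JN} applies on $I_i$ with a constant $B$, the centering constants being the means of the partial sums. It gives
\begin{equation}\label{Y}
|Y_i|\le C\nu_i+\Xi_i ,
\end{equation}
where $\nu_i$ has the tail bound of that lemma conditionally on the past at time $t_{i-1}$. Since $\xi_j\le R$, we obtain $\E[|Y_i|^p\om(Y_i)]\le C+C\sum_{j\in I_i}\E\xi_j^p$ for $p=1,3$.

(ii) Take $\rho$ from Proposition \ref{couple} on $(t_i,b]$. The first bound holds for $\rho$ because of the lower bound on the block lengths. If $j\in I_k$ and $k\ge i+2$, then $j-t_i\ge K(k-i)/2$. For $k=i+1$, the minimum in $\beta_{i,p}$ equals one whenever $\Xi_k\ne0$. Therefore \eqref{rhop} gives
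\begin{equation}\label{noA}
\E[\rho^p|\cG_i]\le C_p'(1+\beta_{i,p}),\qquad\text{with $C_p'$ independent of $A$.}
\end{equation}
The process $\exp\sum_{i<k\le i+l}(\nu_k-4)$ is a supermartingale. Hence $\max_l\sum_{i<k\le i+l}(\nu_k-4)$ has bounded conditional moments. By Lemma \ref{max}, $\max_l\sum_{i<k\le i+l}(\Xi_k-2M-1)$ has $p$-th moment at most $C\beta_{i,p}$. In view of \eqref{Y}, we obtain $\rho_i$ by adding constant multiples of these two maxima to $\rho$. The last assertion follows from \eqref{beta} and \eqref{trunc}.

(iii) Consider the term of $\beta_{k,2}$ with index $m>k$. If $m-k\ge k-i$ or $\Xi_m\ge k-i$, then $\min(1,\Xi_m/(m-k))\le2\min(1,\Xi_m/(m-i))$. What remains involves at most $k-i$ indices, each contributing at most $(k-i)\E\Xi_m$.

(iv) Since $T_i'$ is independent of $Y_i$, we have $w_i=\E Y_i^2+2\E[Y_i(T_i-T_i')]$. By \eqref{noA},
\begin{equation}\label{w}
|w_i-\E Y_i^2|\le C_0A(1+\beta_{i,2})^{1/2},
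\end{equation}
with $C_0$ independent of $A$. Also $(\E Y_i^2)^2\le\E|Y_i|\,\E|Y_i|^3\le C\lambda_i$.

(v) Choose $A\geq 2M$ with $A^2-C_0A\ge1$, and take $L'=L$. If $I_i$ is ended by the first rule in \eqref{rule}, then $w_i\ge1-C\beta_{i,2}$ by \eqref{w}. There are at most $1+\Lambda$ other blocks, and they satisfy $w_i\ge-C-C\beta_{i,2}$. Since $\sum_iw_i=\sigma^2$, \eqref{beta} yields $L\le C(1+\sigma^2+\Lambda)$. A second use of \eqref{beta}, with $\xi_j\le R$, gives $\sum_i\lambda_i\le L+C\Lambda$.
\end{proof}

\subsection{Smooth test functions}
\begin{lemma}\label{step}
If $f\in C^3(\bbR)$ and $|f'''|\le\om$, then for $1\le i\le L'$,
$$
\Big|\E f(T_{i-1})-\E f(T_i)-\frac{w_i}2\E f''(T_i)\Big|\le C\lambda_i .
$$
\end{lemma}
\begin{proof}
Restart the walk at $t_i$. For $u,v\in[0,1]$ put $\eta_i=uY_i$ and
$$
Q=v(uY_i+T_i)+(1-v)T_i' .
$$
Since $\E[Y_if'(T_i')]=0$,
\begin{align*}
\E f(T_{i-1})-\E f(T_i)&=\int_0^1\E\big[Y_i\big(f'(uY_i+T_i)-f'(T_i')\big)\big]\,du\\
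&=\int_0^1\!\!\int_0^1\sum_{k=i}^{L'}\E[Y_i\eta_kf''(Q)]\,du\,dv .
\end{align*}
For $f(y)=y^2/2$ the left side is $w_i/2$. As $Y_i\eta_k$ is $\cG_k$-measurable, it therefore suffices to prove, uniformly in $u$ and $v$, that
\begin{equation}\label{goal}
\sum_{k=i}^{L'}\E\Big[|Y_i\eta_k|\,\big|\E[f''(Q)|\cG_k]-\E f''(T_i)\big|\Big]\le C\lambda_i .
\end{equation}

Write $b_k=(1+\beta_{k,2})^{1/2}$ and $H_k=|Y_i|+\sum_{i<m\le k}(|Y_m|+|Y_m'|)$. Let $T''$ be the copy of $T_k$ produced by a new restart at $t_k$. It is independent of $\cG_k$. Comparing it with the original walk and with the first restart gives $|Q-T''|\le H_k+\hat\rho$, where $\hat\rho$ is the sum of two variables from Proposition \ref{couple}. By \eqref{noA}, $\E[\hat\rho^2|\cG_k]\le Cb_k^2$. We have
$$
|f''(Q)-f''(T'')|\le(H_k+\hat\rho)\,\om(H_k)\om(\hat\rho)\om(T''),
$$
so the conditional Cauchy--Schwarz inequality gives
$$
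\big|\E[f''(Q)|\cG_k]-\E f''(T_k)\big|\le C\om(H_k)(H_k+b_k).
$$
Also $|f''(T_k)-f''(T_i)|\le|T_k-T_i|(\om(T_k)+\om(T_i))$. Hence, by Lemma \ref{blocks}(ii),
$$
|\E f''(T_k)-\E f''(T_i)|\le C\|T_k-T_i\|_2\le C(b_i+k-i).
$$

Let $D=|Y_i|+\rho_i$. By Lemma \ref{blocks}(ii) and (iii), we have $H_k\le C(D+k-i)$ and $b_k\le C(b_i+k-i)$. Group the indices $k$ according to the value of $r=\lfloor(k-i)/D\rfloor$. In the $r$-th group the sum of the $|\eta_k|$ is at most $De^{1-r}$, and the last factor in \eqref{goal} is at most $C(r+1)^{s+1}\om(D)(D+b_i)$. So the left side of \eqref{goal} is at most
$$
C\,\E\big[|Y_i|D(D+b_i)\om(D)\big]\le C\,\E\big[|Y_i|\om(Y_i)\om(\rho_i)(Y_i^2+\rho_i^2+b_i^2)\big].
$$
Given $\cG_i$, the mean of $\om(\rho_i)$ is at most $C$ and that of $\rho_i^2\om(\rho_i)$ is at most $C\lambda_i$. Since $b_i^2\le\lambda_i$, Lemma \ref{blocks}(i) completes the proof.
\end{proof}

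From now on $Z$ is a standard normal variable independent of everything else. For a bounded measurable $f$, put $f_v(y)=\E f(y+\sqrt vZ)$.

\begin{corollary}\label{sum}
Let $0\le m\le L'$, and suppose that the numbers $v_i=v_m+V_m-V_i$, $m\le i\le L'$, are positive. Suppose that $|f_v'''|+|f_v^{(4)}|\le\gamma(v)\om$ for $\min_iv_i\le v\le\max_iv_i$, where $\gamma$ is nonincreasing. Then
$$
|\E f_{v_m}(T_m)-f_{v_m+V_m}(0)|\le C\sum_{m<i\le L'}\lambda_i\,\gamma\big(\min(v_{i-1},v_i)\big).
$$
\end{corollary}
\begin{proof}
The difference is the sum of the terms $\E f_{v_{i-1}}(T_{i-1})-\E f_{v_i}(T_i)$, and $v_i-v_{i-1}=w_i$. By the heat equation, whatever the sign of $w_i$,
$$
\Big|f_{v_i}-f_{v_{i-1}}-\frac{w_i}2f''_{v_{i-1}}\Big|\le w_i^2\,\gamma\big(\min(v_{i-1},v_i)\big)\om .
$$
Now use Lemma \ref{step} and Lemma \ref{blocks}(iv).
\end{proof}

\subsection{Proof of Proposition \ref{core}}\label{SecInd}
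We use induction on $b-a$, for all initial laws simultaneously. We will choose a large $B$, then a small $\kappa_0$, and then $\Gamma$. The constants $C,c$ below do not depend on these three numbers. By \eqref{trunc} we have $\sigma\le CR$ and $\Delta(S)\le C$. So if $\Gamma\ge C/\kappa_0$ we may assume that $\kappa\le\kappa_0$. By \eqref{rhop} with $p=3$, on every subinterval of $(a,b]$,
\begin{equation}\label{small}
\|\rho\|_2\le C\kappa^{1/3}\sigma .
\end{equation}

\smallskip\noindent\emph{Step 1: choice of the cut.}
Take $L'=L$, so that $V_0=\sigma^2$. By Lemma \ref{blocks}(v), there is a constant multiple $h\ge1$ of $\kappa\sigma$ with $\sum_i\lambda_i\le h\sigma^2/10$. In particular $|w_i|\le C\sqrt h\,\sigma\le C\kappa\sigma^2$. The numbers
$$
u_i=V_0-V_i-h^{-1}(\lambda_1+\dots+\lambda_i)
$$
satisfy $u_0=0$ and $u_L\ge0.9\sigma^2$. Let $m$ be the last index with $u_m\le\sigma^2/4$. For small $\kappa_0$ we then have $0.65\sigma^2\le V_m\le0.8\sigma^2$, so $0<m<L$. Moreover,
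\begin{equation}\label{good}
V_m-V_i\ge h^{-1}(\lambda_{m+1}+\dots+\lambda_i),\qquad m<i\le L .
\end{equation}
The case $i=m+1$ gives $\lambda_{m+1}\le hw_{m+1}\le Ch\sqrt{\lambda_{m+1}}$. Hence $\beta_{m,2}\le\lambda_{m+1}\le Ch^2$, and
\begin{equation}\label{rhom}
\|\rho_m\|_2\le Ch .
\end{equation}

Restart the walk at $t_m$. Let $P=Y_1+\dots+Y_m$ and $S'=P+T_m'$, and let $\sigma'$ be the standard deviation of $S'$. By \eqref{rhom}, $|\sigma'-\sigma|\le Ch$. Therefore $\Var P=(\sigma')^2-V_m$ lies between $\sigma^2/10$ and $\sigma^2/2$. The induction hypothesis on $(a,t_m]$ gives $\Delta(P)\le C\Gamma\kappa$.

\smallskip\noindent\emph{Step 2: normal approximation of the smoothed sum.}
Let $r=Bh$. For small $\kappa_0$ we have $r\le\min(\sigma,R)$. Fix $z$ and let $f(y)=\bbP(P+y\le z)$. The distribution function of $P$ is a normal distribution function plus an error bounded by $\Delta(P)/\om$. Differentiating the Gaussian kernel, we get for $1\le v\le CR^2$
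$$
|f_v'''(y)|+|f_v^{(4)}(y)|\le C\,\frac{\sigma^{-3}+\Gamma\kappa v^{-3/2}}{\om(z-y)}
\le C\,\frac{\sigma^{-3}+\Gamma\kappa v^{-3/2}}{\om(z)}\,\om(y).
$$
Apply Corollary \ref{sum} with $v_m=r^2$. By \eqref{good}, $v_i\ge r^2+\lambda_i/h\ge2B\sqrt{\lambda_i}$ for $i>m$. So $v_{i-1}=v_i-w_i\ge v_i/2$ if $B$ is large. Again by \eqref{good},
$$
\sum_{i>m}\lambda_iv_i^{-3/2}\le\int_0^\infty(r^2+u/h)^{-3/2}\,du=\frac2B .
$$
Consequently,
$$
\om(z)\Big|\bbP(S'+rZ\le z)-\bbP\big(P+\sqrt{r^2+V_m}\,Z\le z\big)\Big|\le C\kappa+C\Gamma\kappa/B .
$$

Next apply Corollary \ref{sum} to $P$, that is, with first index $0$ and last index $m$. Take $f=\bbI_{(-\infty,z]}$, and take for $v_0$ the number $r^2+V_m$ appearing above. By \eqref{restart} and \eqref{small},
$$
\Var(Y_{i+1}+\dots+Y_m)\le\Var P+C\kappa^{1/3}\sigma^2 .
$$
So now all the $v_i$ lie in $[\sigma^2/2,CR^2]$, and we may take $\gamma=C\sigma^{-3}/\om(z)$. The resulting error is at most $C\kappa/\om(z)$. Writing $G(z)=\bbP(S'\le z)-\Phi(z/\sigma')$, we have shown that
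\begin{equation}\label{smoothed}
\sup_z\,\om(z)|\E G(z+rZ)|\le C\kappa+C\Gamma\kappa/B .
\end{equation}

\smallskip\noindent\emph{Step 3: removing the smoothing.}
The number $\Delta(S')=\sup\om|G|$ is finite. Choose $q=q(s)$ with $\E[(1+2|Z|)^s;|Z|>q]\le1/8$, and choose $z$ with $\om(z)|G(z)|\ge\Delta(S')/2$. Suppose that $G(z)\ge0$; the other case is symmetric. On $\{|Z|\le q\}$, monotonicity of the distribution function gives
$$
\om(z)G(z+qr+rZ)\ge\Delta(S')/2-Cr/\sigma .
$$
On $\{|Z|>q\}$ the left side is at least $-(1+2|Z|)^s\Delta(S')$. Thus its mean is at least $\Delta(S')/4-Cr/\sigma$. Since $\om(z)\le C\om(z+qr)$, \eqref{smoothed} yields
\begin{equation}\label{Sprime}
\Delta(S')\le C(B+\Gamma/B)\kappa .
\end{equation}

\smallskip\noindent\emph{Step 4: undoing the restart.}
Let $m'$ be the first index after $m$ with $V_{m'}\le\sigma^2/2$. Then $V_{m'}\ge0.4\sigma^2$, and
$$
0.15\sigma^2\le\sum_{m<i\le m'}w_i\le C\sum_{m<i\le m'}\sqrt{\lambda_i}\le C\sqrt{(m'-m)h\sigma^2}.
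$$
So $m'-m\ge c\sigma^2/h$. Write $S-S'=\zeta_1+\zeta_2$, where $\zeta_1=\sum_{m<k\le m'}\eta_k$ is $\cG_{m'}$-measurable. By Lemma \ref{blocks}(ii),
$$
|\zeta_1|+|\zeta_2|\le\rho_m,\qquad |\zeta_2|\le\frac{\rho_m^2}{m'-m}\le Ch\frac{\rho_m^2}{\sigma^2}.
$$
If exactly one of $S,S'$ is at most $z$, then $|S'-z|\le|\zeta_1|+|\zeta_2|$. Since $|\zeta_2|\le h\le r$ unless $\rho_m\ge c\sigma$, one of the following events then occurs:
\begin{gather*}
E_1=\{|S'-z|\le2r\},\qquad E_2=\{\rho_m\ge c\sigma,\ |S'-z|\le\rho_m\},\\
E_3=\{|\zeta_1|>r,\ |S'-z|\le2|\zeta_1|\}.
\end{gather*}

By \eqref{Sprime}, $\om(z)\bbP(E_1)\le C(B+\Gamma/B)\kappa$. On $E_2$ we have $\om(z)\le\om(S')\om(\rho_m)$. So the Cauchy--Schwarz inequality and \eqref{rhom} give
$$
\om(z)\bbP(E_2)\le C\,\bbP(\rho_m\ge c\sigma)^{1/2}\le C\kappa .
$$

For $E_3$, let $Q=\E[S'|\cG_{m'}]$. Given $\cG_{m'}$, the variable $S'-Q$ is the centered sum of a walk on $(t_{m'},b]$ with a fixed initial state. By \eqref{small}, its standard deviation is within $C\kappa^{1/3}\sigma$ of $\sqrt{V_{m'}}$, and so is comparable with $\sigma$. The induction hypothesis gives
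$$
\om(z)\bbP(E_3|\cG_{m'})\le C\big(\Gamma\kappa+|\zeta_1|/\sigma\big)\,\om(Q)\om(\zeta_1)\,\bbI_{|\zeta_1|>r}.
$$
By \eqref{rhom}, $\|\zeta_1\|_2\le Ch$ and $\bbP(|\zeta_1|>r)^{1/2}\le C/B$. Since $\|\om(Q)\om(\zeta_1)\|_2\le C$, we get $\om(z)\bbP(E_3)\le C(1+\Gamma/B)\kappa$.

Finally, $\om(z)|\Phi(z/\sigma')-\Phi(z/\sigma)|\le C\kappa$. Altogether,
$$
\Delta(S)\le C_*(B+\Gamma/B)\kappa ,
$$
where $C_*$ does not depend on $B$ or $\Gamma$. Choose $B\ge2C_*$ large enough for Step 2, then $\kappa_0$, and then $\Gamma\ge\max(2C_*B,C/\kappa_0)$. This closes the induction. \qed

\subsection{Truncation and proof of Theorem \ref{main}}
We return to Assumptions \ref{A1} and \ref{A2}. Let $\ve=\ve_{n,s}(K)\le1$. We replace $K$ by the larger number $\ve\sigma_n$, use this as the unit, and put $R=1/\ve$. Then $U:=U_{0,n}(x_0)$ has standard deviation $R$, and
\begin{equation}\label{top}
\sum_{j\le n}\E[\xi_j^3;\xi_j\le R]\le R^2,\qquad \sum_{j\le n}\E[\xi_j^s;\xi_j>R]\le R^{s-1}.
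\end{equation}
With $c_k=\E U_{0,k}(x_0)$, we must show that
\begin{equation}\label{final}
\sup_z\,\om(z)|\bbP(U-c_n\le z)-\Phi(z/R)|\le C/R .
\end{equation}

Let $\tilde g_j=g_j$ if $\xi_j\le R$, and let $\tilde g_j$ be the identity otherwise. Tildes will refer to this sequence. It coincides with $(g_j)_{j\le n}$ outside the event $E=\{\max_{j\le n}\xi_j>R\}$, and $\bbP(E)\le1/R$. The truncation changes the expectation in \eqref{contr} by at most
$$
\alpha_j=8n_0\sum_{j<k\le j+n_0}\E[\ell_k;\ell_k>\sigma_n].
$$
By \eqref{top}, $\sum_j\alpha_j\le8n_0^2K$. Thus $(\tilde g_j)$ satisfies \eqref{H}.

\smallskip\noindent\emph{Moments.}
By \eqref{elem} and $\E\xi_j\le M/K$, the events $\{\xi_j\le R\}$ contribute at most $CR^p$ to \eqref{rhop}. Hence, uniformly in the interval and in the two states,
$$
\|\rho\|_s\le CR,\qquad \|\tilde\rho\|_s\le CR .
$$
By \eqref{restart} and Proposition \ref{couple}, $\E|U_{k,n}(x)-c_n+c_k|\le CR$ for all $k$ and $x$. So for $B=C'R$, with a large constant $C'$,
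$$
\bbP(|U_{k,n}(x)-c_n+c_k|>B)\le1/8 .
$$
Lemma \ref{JN}, \eqref{Ros} and \eqref{top} now give $\|U-c_n\|_s\le CR$. This proves \eqref{final} when $R$ is below any given constant, so we may assume that $R$ is large.

Then $\bbP(E)\le1/8$. Hence Lemma \ref{JN} applies to $(\tilde g_j)$ on every interval $(a,n]$, with the same $B$ and $c_k$. As $\tilde\xi_j\le B$, it shows together with \eqref{top} that $(\tilde g_j)$ satisfies \eqref{trunc}.

\smallskip\noindent\emph{Comparison of $U$ and $\tilde U$.}
Replacing $g_j$ by an independent copy $g_j'$ produces a variable which has the law of $U$ and is independent of $g_j$. It differs from $U$ by at most $2+\xi_j+\xi_j'+\rho$, where $\rho$ is taken on $(j,n]$. The same argument applies to $\tilde U$. Therefore
$$
\E\big[\om(U-c_n)+\om(\tilde U-c_n)\,\big|\,g_j\big]\le C\om(\xi_j).
$$
Integrating over $\{\xi_j>R\}$, summing over $j$ and using \eqref{top}, we obtain
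$$
\E\big[\om(U-c_n)+\om(\tilde U-c_n);E\big]\le C/R .
$$
Since $U=\tilde U$ outside $E$ and $s\ge2$, it follows that
\begin{gather*}
\sup_z\,\om(z)|\bbP(U-c_n\le z)-\bbP(\tilde U-c_n\le z)|\le C/R,\\
|\E\tilde U-c_n|\le C,\qquad |\Var\tilde U-R^2|\le CR .
\end{gather*}
By Proposition \ref{core} and \eqref{top}, $\Delta(\tilde U-\E\tilde U)\le C/R$. The mean and the standard deviation of $\tilde U$ differ from $c_n$ and $R$ by at most $C$. So the two corresponding normal distribution functions differ at $c_n+z$ by at most $C/(R\om(z))$. This proves \eqref{final}. \qed

\section{Applications}\label{Sec4}
\subsection{Unbounded perturbations of contracting sequences}
Assumption \ref{A2} holds for iid strongly irreducible and proximal matrices with a first moment \cite[Chapter III, Proposition 6.4]{BL}. It survives rare modifications of arbitrary size, if they are small in mean.

\begin{proposition}
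Let $(g_j,h_j)$, $j\ge1$, be independent pairs of invertible matrices such that $(h_j)$ satisfies Assumptions \ref{A1} and \ref{A2}. If
$$
\gamma=\sup_j\E\big[1+\ln N(g_j)+\ln N(h_j);\,g_j\ne h_j\big]
$$
is small enough in terms of $M,n_0,\delta$, then $(g_j)$ satisfies both assumptions as well, with constants $M+\gamma$, $n_0$ and $\delta/2$.
\end{proposition}
\begin{proof}
The bound on the first moments is immediate. The logarithms in \eqref{contr} for the two sequences differ by at most
$$
4\sum_{j<i,k\le j+n_0}\big(\ln N(g_k)+\ln N(h_k)\big)\bbI_{g_i\ne h_i}.
$$
By independence, the mean of this sum is at most $4n_0\gamma+4n_0^2\gamma(2M+\gamma)$.
\end{proof}

Thus Theorem \ref{main} applies to such perturbations of iid sequences even when their second and third moments tend to infinity with $j$.

\subsection{Sharpness of the rate}
Let
$$
g_j=e^{\chi_j}h_j,\qquad h_j=\begin{pmatrix}1&b_j\\0&a\end{pmatrix},
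$$
where $a>0$ is a constant, the $b_j$ are uniform on $[-1,1]$, and all the $b_j$ and $\chi_j$ are independent. The matrix $g_j$ multiplies $d(\bar v,\bar w)$ by $a/(\|h_jv\|\|h_jw\|)$. Moreover $\E\ln\|h_jv\|\ge\E\ln|v_1+b_jv_2|\ge-C$, uniformly in $a$ and in unit vectors $v$. So Assumption \ref{A2} holds for a small fixed $a$. Starting from $e_1$, we have $S_n=\chi_1+\dots+\chi_n$.

Fix $T\ge1$. Let $\chi_j$ take each of the values $\pm T$ with probability $T^{-3}/2$, and vanish otherwise. Then $\E\ell_j^3$ is bounded independently of $T$, and $\sigma_n^2=n/T$. Since $S_n\in T\mathbb Z$, for $n\ge T^3$ we have
$$
\sup_t|F_n(t)-\Phi(t)|\ge c\,\frac T{\sigma_n}=c\,\frac n{\sigma_n^3}.
$$
So the Lyapunov term cannot be omitted, even if the constant is allowed to depend on $\sup_j\E\ell_j^3$. Since $\ell_j\le T+C$, the linear dependence on $K_n$ in Corollary \ref{cor}(i) is also optimal.

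\subsection{The bound on first moments cannot be dropped}
Let $g_j=\operatorname{diag}(e^{\chi_jj^2},e^{-\chi_jj^2})\,O_j$. Here the $\chi_j$ are fair signs, $O_j$ is a uniform rotation with probability $j^{-2}$ and the identity otherwise, and all these variables are independent.

For a unit vector $v$, the mean of $\ln\|g_jv\|$ is nonnegative given that $O_j$ is the identity. It equals $\ln\cosh(j^2)$ given that $O_j$ is a uniform rotation. Hence
$$
\E\ln\|g_jv\|\ge j^{-2}\ln\cosh(j^2)\ge\ln\cosh1 .
$$
As $\det g_j=1$, Assumption \ref{A2} holds with $n_0=1$.

Almost surely only finitely many rotations occur. So, with $x_0$ the identity, $S_n=|\sum_{j\le n}\chi_jj^2|+O(1)$ almost surely. It follows that $n^{-5/2}S_n$ converges in law to the modulus of a nondegenerate centered normal variable. By Fatou's lemma $\sigma_n\ge cn^{5/2}$ for large $n$. Since $\ell_j=j^2$, Lindeberg's condition holds. Nevertheless, by the convergence of types theorem, $F_n$ does not converge to $\Phi$. Thus Theorem \ref{main} and Corollary \ref{lind} fail without Assumption \ref{A1}.

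\begin{thebibliography}{99}
\bibitem{BM} P. G. Barrientos and D. Malicet, \emph{Limit theorems for random matrix products with a simple top Lyapunov exponent}, arXiv:2610.12678.
\bibitem{BQ} Y. Benoist and J.-F. Quint, \emph{Central limit theorem for linear groups}, Ann. Probab. 44 (2016).
\bibitem{Bo} E. Bolthausen, \emph{Exact convergence rates in some martingale central limit theorems}, Ann. Probab. 10 (1982).
\bibitem{BL} P. Bougerol and J. Lacroix, \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}, Birkh\"auser, 1985.
\bibitem{Bu} D. L. Burkholder, \emph{Distribution function inequalities for martingales}, Ann. Probab. 1 (1973).
\bibitem{CSXZ} Z.-J. Cai, Q.-M. Shao, H. Xiao and Z.-S. Zhang, \emph{Berry--Esseen bounds for products of random matrices under a $2+\delta$ polynomial moment}, arXiv:2610.33342.
\bibitem{CDJ} C. Cuny, J. Dedecker and C. Jan, \emph{Limit theorems for the left random walk on $GL_d(\bbR)$}, arXiv:1603.02217.
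\bibitem{CDMP} C. Cuny, J. Dedecker, F. Merlev\`ede and M. Peligrad, \emph{Berry--Esseen type bounds for the left random walk on $GL_d(\bbR)$ under polynomial moment conditions}, arXiv:2211.00998.
\bibitem{DH} D. Dolgopyat and Y. Hafouta, \emph{A Berry--Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains}, Probab. Theory Related Fields 186 (2023).
\bibitem{GKM} A. Gorodetski, V. Kleptsyn and G. Monakov, \emph{Central limit theorem for non-stationary random products of $SL(2,\bbR)$ matrices}, arXiv:2411.12003.
\bibitem{H1} Y. Hafouta, \emph{Limit theorems for inhomogeneous random walks on $GL(d,\bbR)$}, arXiv:2512.18494.
\bibitem{H2} Y. Hafouta, \emph{Local limit theorem and Edgeworth expansions for inhomogeneous random walks on $GL(d,\bbR)$}, arXiv:2608.02897.
\bibitem{Ji} M. Jirak, \emph{Optimal Cram\'er-type moderate deviation principles, optimal transport and weak dependence}, arXiv:2612.02925.
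\bibitem{KW} J. Kiefer and J. Wolfowitz, \emph{On the characteristics of the general queueing process, with applications to random walk}, Ann. Math. Statist. 27 (1956).
\bibitem{LP} \'E. Le Page, \emph{Th\'eor\`emes limites pour les produits de matrices al\'eatoires}, Lecture Notes in Math. 928, Springer, 1982.
\bibitem{Pe} V. V. Petrov, \emph{Limit Theorems of Probability Theory}, Oxford University Press, 1995.
\bibitem{Ri} E. Rio, \emph{Sur le th\'eor\`eme de Berry--Esseen pour les suites faiblement d\'ependantes}, Probab. Theory Related Fields 104 (1996).
\bibitem{Ro} H. P. Rosenthal, \emph{On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables}, Israel J. Math. 8 (1970).
\end{thebibliography}
\end{document}
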